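# The Price of a Singularity: Optimal Rates for Variational Inequalities with Singular Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror-prox can solve monotone variational inequalities whose operator blows up at the boundary of the feasible region, but its guarantees deteriorate as the solution approaches that boundary. We ask how much of this deterioration is unavoidable. We bound the oracle complexity from above and below in terms of the growth of the Jacobian and the curvature of the boundary. In high dimension, the bounds match up to constants on balls, on domains with flat faces, and on a scale of domains in between. If the Jacobian grows like $\mathrm{dist}^{-a}$ with $a\ge1$, the optimal rate is $T^{-a/(2a-1)}$ on a ball and $T^{-1/2}$ next to a flat face. Thus, on a ball, entropic singularities cost nothing, while those of queueing order have the exact rate $T^{-2/3}$. One algorithm attains all these rates without knowing the singularity. We also determine the corresponding accelerated rates for loss minimization.

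## 1 Introduction

Equilibrium problems often involve costs that explode as a constraint becomes tight. Queueing delays diverge at capacity, and logarithmic losses have unbounded gradients. The resulting variational inequalities are monotone but not Lipschitz continuous, so the $\mathcal O(1/T)$ guarantee of Nemirovski's mirror-prox algorithm [11] does not apply.

Antonakopoulos, Belmega and Mertikopoulos [1] restored this rate through *Bregman continuity*, a condition that compares the operator to a Bregman function $h$. As a rule of thumb, they suggest letting $h$ blow up like the operator's Jacobian. Their bound is $\mathcal O(H/T)$ for the gap restricted to a Bregman zone of size $H$. If the Jacobian grows like $\mathrm{dist}^{-a}$, this rule needs $H\approx\delta^{-a}$ to reach a solution at distance $\delta$ from the boundary. The singularity therefore reappears in the constant.

This raises the question we study: *given only the order of a singularity, how many oracle calls does it cost?*

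**Our contributions.** The answer depends on the curvature of the boundary. For a Jacobian of order $\mathrm{dist}^{-a}$, the optimal dimension-free rates, uniformly over the location of the solution, are as follows.

| Operator | Ball | Cylinder (flat faces) |
|---|---|---|
| monotone, $0\le a\le1$ | $T^{-1}$ | $T^{-(1-a/2)}$ |
| monotone, $a\ge1$ | $T^{-a/(2a-1)}$ | $T^{-1/2}$ |
| gradient, $a\ge1$ | $T^{-\max\{2/a,\,(a+1)/(2a-1)\}}$ | $T^{-\max\{2/(a+1),\,1/2\}}$ |

These are special cases of bounds for general convex domains and general growth profiles, with no logarithmic losses. The lower bounds hold for all randomized methods, so no choice of Bregman function can improve them. For monotone operators we also obtain the dependence on the solution's distance from the boundary, and our algorithm needs to know neither this distance nor the profile.

**Related work.** The approach of [1] was made universal in [2, 3], and it is covered by the relative Lipschitz condition of Cohen et al. [4]. These results start from a regularizer that fits the operator. Adaptive Euclidean methods, such as that of Ou et al. [14], need only local Lipschitz continuity, and their constants involve a Lipschitz modulus on a set containing the iterates. Neither line of work determines the minimax cost of a boundary singularity.

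Two generic strategies are also available. One stays at distance $\varepsilon$ from the boundary and pays the Lipschitz constant there, using $\mathcal O(\varepsilon^{-1-a})$ calls. The other ignores smoothness and uses $\mathcal O(\varepsilon^{-2})$ calls. That an interior ball can replace a bound on gradients goes back to Nemirovski and Yudin [13], and it underlies the radial methods of Renegar [16] and Grimmer [6]. For $a=2$ on a ball, we obtain $\Theta(\varepsilon^{-3/2})$. For $a<1$ the operators are Hölder continuous, and the upper bound in the top right entry is the known Hölder rate [18].

Curved feasible sets are known to help in other settings [5, 10]. Lower bounds are known for Lipschitz operators [15] and, recently, for $(L_0,L_1)$-Lipschitz operators [17], where the Jacobian is controlled by the size of the operator. We know of no earlier matching bounds in terms of the distance to the boundary.

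## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be open, bounded and convex. Norms are Euclidean, $\mathbb B(x,s)$ is a closed ball, and $\Pi$ denotes projection. We translate and rescale so that $\mathbb B(0,1)$ is a largest ball in $\operatorname{cl}\mathcal X$, and we fix $R$ with $\mathcal X\subseteq\mathbb B(0,R)$.

The *depth* of $x\in\operatorname{cl}\mathcal X$ is $r(x)=\operatorname{dist}(x,\operatorname{bd}\mathcal X)$. It is concave, with $0\le r\le r(0)=1$. We write $\mathcal X_\delta=\{x\in\operatorname{cl}\mathcal X:r(x)\ge\delta\}$, so $\mathcal X_0=\operatorname{cl}\mathcal X$.

For a monotone operator $A:\mathcal X\to\mathbb R^d$, a *solution* is a point $x^*\in\mathcal X$ with
$$\langle A(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X.\tag{VI}$$
We measure accuracy by the unrestricted gap
$$\operatorname{Gap}(\hat x)=\sup_{p\in\mathcal X}\langle A(p),\hat x-p\rangle,$$
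which remains meaningful when the equilibrium lies on the boundary.

A query at $y$ gives the affine *cut* $\ell_y(p)=\langle A(y),y-p\rangle$. By monotonicity, every cut is nonnegative at every solution. Cuts also give the standard accuracy certificate [9, 12].

**Lemma 1.** *Let $m=\min_j\ell_{y_j}$ be a minimum of finitely many cuts. Without further queries, one can find a convex combination $\bar x$ of the $y_j$ with $\operatorname{Gap}(\bar x)\le\max_{\mathcal X_0}m$.*

All proofs are in the supplement.

## 3 Singularity profiles and boundary widths

**Singularity profiles.** We first quantify the growth of the operator.

**Definition 1.** A *profile* is a nonincreasing function $\phi:(0,1]\to[1,\infty)$. The class $\mathcal A(\phi,\delta_*)$ consists of the monotone operators $A$ such that:

1. $\|A\|\le1$ on $\mathbb B(0,1/2)$.
2. $A$ is $\phi(\delta)$-Lipschitz on $\mathcal X_\delta$ for every $\delta\in(0,1]$.
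3. If $\delta_*>0$, then (VI) has a solution of depth at least $\delta_*$.

The first condition is a normalization, and $A$ may be unbounded on $\mathcal X$. We consider two kinds of profiles. To each we attach a threshold $L_\varepsilon$ for $\varepsilon\in(0,1]$:

- *Strong:* $\phi(\delta)\ge1/\delta$ for all $\delta$, with $L_\varepsilon=1/\varepsilon$.
- *Mild:* $\phi(\delta)=\delta^{-a}$ for some $a\in[0,1)$, with $L_\varepsilon=\varepsilon^{-a/(2-a)}$.

In both cases $1\le L_\varepsilon\le1/\varepsilon$. Every power $\delta^{-a}$, $a\ge0$, is covered. The gradient of the entropy has order $a=1$, and the M/M/1 delay $1/(c-x)$ has order $a=2$.

**Boundary widths.** We next measure how much room there is near the boundary.

**Definition 2.** The *width* $w_k(\delta)$ is the largest diameter of a $k$-dimensional Euclidean disc in $\mathcal X_0$ whose center has depth at most $\delta$.

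**Example 3.1.** For $q\in[2,\infty)$, let
$$\mathcal X^q=\{(t,y)\in\mathbb R\times\mathbb R^{d-1}:|t|^q+\|y\|^q<1\},$$
and let $\mathcal X^\infty$ be the cylinder $\max\{|t|,\|y\|\}<1$. These domains run from a ball to a body with flat faces, and all admit $R=\sqrt2$.

**Lemma 2.** *The widths have the following properties.*

*a) $w_k(C\delta)\le Cw_k(\delta)$ for $C\ge1$, and $w_k(1)\ge2$.*

*b) A convex subset of $\{r\le\delta\}$ has diameter at most $w_1(\delta)$.*

*c) For $k<d$ and $\delta\le1$, every domain has $w_k(\delta)\ge2\sqrt\delta$, and $\mathcal X^q$ has $2\delta^{1/q}\le w_k(\delta)\le5\delta^{1/q}$.*

The quantity that governs the complexity is
$$\Lambda_k(\varepsilon,\delta_*)=\frac1\varepsilon\,\sup_{\delta\in(0,1],\ \delta\ge\delta_*}w_k(\delta)^2\min\{\phi(\delta),L_\varepsilon\}.\tag{3.1}$$

## 4 The radial level algorithm

Our method builds on the level method of Lemaréchal, Nemirovskii and Nesterov [9]. It keeps a concave model $m$, a certified accuracy $\eta$, a margin $\delta$ from the boundary, and a radius $s$. Like mirror-prox, it makes two queries per step. Like the step-size in [1], the radius never increases.

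**Algorithm 1: radial level method**

**Require:** target accuracy $\varepsilon$.

1. Query $A(0)$. Set $m=\ell_0$, $x=0$, $\eta=\max_{\mathcal X_0}m$, $\delta=1$ and $s=1/4$.
2. While $V:=\max_{\mathcal X_0}m>\varepsilon$, let $Q=\{p\in\mathcal X_\delta:m(p)\ge\eta/4\}$ and apply the first case that holds:
   - If $V\le\eta/2$, halve $\eta$.
   - If $Q$ is empty, halve $\delta$.
   - Otherwise, take a *step*:
     - Set $x\leftarrow\Pi_Q(x)$ and $S=\mathcal X_\delta\cap\mathbb B(x,s)$.
     - Query $z=(1-2s)x$, and then $y\in\arg\min_{p\in S}\langle A(z),p\rangle$.
     - Set $m\leftarrow\min\{m,\ell_z,\ell_y\}$.
     - If $\max_Sm\ge\eta/4$, the step *fails* and $s$ is halved.
3. Return the point $\bar x$ of Lemma 1.

Every operation other than a query is a convex program with known data. We count only queries.

**Theorem 1.** *Let $\phi$ be strong or mild, $A\in\mathcal A(\phi,\delta_*)$ and $\varepsilon\in(0,1]$. Algorithm 1 returns a point with gap at most $\varepsilon$ after at most*
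$$CR^2\,\Lambda_1(\varepsilon,\delta_*/4)$$
*queries. The constant $C$ is absolute for strong profiles and depends only on $a$ for mild ones.*

The key point is that the margin shrinks only after the model has confined all solutions to depth $\mathcal O(\delta)$. So the method meets the Lipschitz constant $\phi(\delta)$ only on a set of diameter $\mathcal O(w_1(\delta))$. Monotonicity also limits the margin to three halvings per accuracy level, which avoids a logarithmic loss.

## 5 Lower bounds

Let $N(\varepsilon,\delta_*)$ be the least number of queries with which a randomized algorithm finds, for every $A\in\mathcal A(\phi,\delta_*)$, a point with gap at most $\varepsilon$ with probability at least $2/3$. The algorithm knows $\mathcal X$, $\phi$ and $\delta_*$, and it may query anywhere in $\mathcal X$. Put $c_0=(128\cdot160)^{-2}$.

**Theorem 2.** *Let $\phi$ be strong or mild, $\varepsilon\in(0,1]$, $\delta_*\in[0,1/4]$ and $(R/\varepsilon)^{10}\le k\le d$. Then*
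$$N(\varepsilon,\delta_*)\ge c_0\Lambda_k(\varepsilon,4\delta_*)-1.$$

The proof hides a chain of directions in a disc near the boundary. The difficulty is that the operator must become smoother with depth, and smoothing normally reveals the whole chain. We arrange for the undiscovered directions to switch off before the smoothing begins.

Substituting Lemma 2 into (3.1) gives the first two rows of the table.

**Corollary 1.** *Consider $\mathcal X^q$ with $\phi(\delta)=\delta^{-a}$, and put $\bar a=\max\{a,2-a\}$. For small $\varepsilon$, $\delta_*\le1/4$ and $d\ge1+(\sqrt2/\varepsilon)^{10}$,*
$$N(\varepsilon,\delta_*)=\Theta\Big(\varepsilon^{-1}\max\{\delta_*,\varepsilon^{1/\bar a}\}^{-(a-2/q)_+}\Big),$$
*with constants depending only on $a$.*

Indeed, $\min\{\phi(\delta),L_\varepsilon\}=\max\{\delta,\varepsilon^{1/\bar a}\}^{-a}$. Its product with $\delta^{2/q}$ is maximized at $\delta=1$ if $a\le2/q$, and at $\delta=\max\{\delta_*,\varepsilon^{1/\bar a}\}$ otherwise.

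A uniform $\mathcal O(1/T)$ rate therefore holds exactly when $a\le2/q$. At high accuracy, the constant $\delta_*^{-a}$ suggested by the rule of thumb in [1] is optimal next to a flat face. On a ball, for $a\ge1$, it is too large by a factor $1/\delta_*$.

Beyond power laws, the theorems show that a strong profile admits a uniform $\mathcal O(1/T)$ rate on the ball if and only if $\phi(\delta)=\mathcal O(1/\delta)$. Every strong profile, however fast it grows, has complexity $o(\varepsilon^{-2})$ there. By Lemma 2(c), no high-dimensional domain is easier than the ball, up to the constants in Theorems 1 and 2.

## 6 Loss minimization

Suppose now that $A=\nabla f\in\mathcal A(\phi,0)$ and that the oracle also returns $f$. Let $N_{\min}(\varepsilon)$ be the randomized complexity of finding $\hat x$ with $f(\hat x)-\inf f\le\varepsilon$, and define
$$\Gamma_k(\varepsilon,\delta_0)=\sup_{\delta_0\le\delta\le1}\min\Big\{w_k(\delta)\sqrt{\phi(\delta)/\varepsilon},\ w_k(\delta)^2/\varepsilon^2\Big\}.$$

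**Theorem 3.** *Let $\phi$ be strong, $\varepsilon\le1/5000$ and $(R/\varepsilon)^{10}\le k\le d$. Then, for an absolute constant $C$,*
$$c_0\Gamma_k(\varepsilon,5000\varepsilon)-1\le N_{\min}(\varepsilon)\le CR^2\,\Gamma_1\big(\varepsilon,\varepsilon/(32R)\big).$$
*The upper bound holds in every dimension.*

On $\mathcal X^q$ with $\phi(\delta)=\delta^{-a}$ and $a\ge1$, the two terms in $\Gamma_k$ cross at $\delta\approx\varepsilon^{3/(a+2/q)}$. Hence
$$N_{\min}(\varepsilon)=\begin{cases}\Theta\big(\varepsilon^{-(1+a-2/q)/2}\big)&\text{if }a+2/q\le3,\\ \Theta\big(\varepsilon^{-2+6/(aq+2)}\big)&\text{otherwise,}\end{cases}$$
which gives the last row of the table. In particular, an entropic singularity on a ball still permits the full accelerated rate $T^{-2}$.

## 7 Concluding remarks

The cost of a singularity is set by a single worst depth, at which the local Lipschitz constant is weighed against the room left by the boundary. Our bounds match when $R$ is bounded and $w_1$ is comparable to $w_k$. We have not optimized the dependence on $R$ or the required dimension, and the model in Algorithm 1 grows with each step.

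A profile also bounds the Jacobian equally in all directions. Operators with more structure, such as the diagonal M/M/1 operator in [1], can be easier than the worst member of their class. Finding the analogue of (3.1) for direction-dependent profiles remains open.

---

# Supplementary material

## A Properties of the gap function and the widths

*Proof of Lemma 1.* By the minimax theorem, there are convex weights $\alpha_j$ with $\max_{\mathcal X_0}\sum_j\alpha_j\ell_{y_j}=\max_{\mathcal X_0}m$. For $\bar x=\sum_j\alpha_jy_j$ and $p\in\mathcal X$, monotonicity gives $\langle A(p),\bar x-p\rangle\le\sum_j\alpha_j\ell_{y_j}(p)$. ∎

*Proof of Lemma 2.* For (a), shrink a disc by the factor $1/C$ towards the boundary point nearest to its center. The unit ball gives $w_k(1)\ge2$. For (b), the midpoint of any two points of the set has depth at most $\delta$.

For (c), the unit ball touches $\operatorname{bd}\mathcal X$ at some point $b$. Its section through $(1-\delta)b$ orthogonal to $b$ has radius at least $\sqrt\delta$. In $\mathcal X^q$, the section $t=1-\delta$ has radius at least $\delta^{1/q}$.

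The upper bound for $q=\infty$ follows from the diameter. For finite $q$, let $|\cdot|$ be the gauge of $\mathcal X^q$. Euclidean vectors satisfy
$$\tfrac12\big(\|x+v\|^q+\|x-v\|^q\big)\ge(\|x\|^2+\|v\|^2)^{q/2}\ge\|x\|^q+\|v\|^q.$$
Applying this to both blocks shows that $|x\pm v|\le1$ implies $|x|^q+|v|^q\le1$. Concavity of $r$ gives $r(x)\ge1-|x|$. So $r(x)\le\delta$ implies $|v|^q\le q\delta$, and therefore $2\|v\|\le2\sqrt2(q\delta)^{1/q}\le5\delta^{1/q}$. ∎

## B Convergence analysis

### B.1 Monotone operators

**Lemma B.1.** *Let $x\in\mathcal X_\delta$ and $0<s\le1/4$, and define $z,S,y$ as in Algorithm 1. Then $z\in\mathcal X_\delta$, and:*

*a) $\ell_z\le3Rs$ on $\mathbb B(x,s)$.*

*b) $\ell_y\le6Rs^2\phi(\delta)$ on $S$.*

*c) If $\phi$ is mild, then $\ell_y\le6Rs^{2-a}/(1-a)$ on $S$.*

*Proof.* Concavity gives $r(z)\ge(1-2s)r(x)+2s\ge\max\{\delta,2s\}$. Also, $\|z-p\|\le3Rs$ for all $p\in\mathbb B(x,s)$.

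For (a), put $u=\frac{1-2s}{2s}(x-p)$. Then $\|u\|\le1/2$ and $z=(1-2s)p+2su$, so $z-p$ is a positive multiple of $u-z$. By monotonicity,
$$\ell_z(p)=\langle A(z),z-p\rangle\le\langle A(u),z-p\rangle\le3Rs.$$

For $p\in S$, the choice of $y$ gives
$$\ell_y(p)\le\langle A(y)-A(z),y-p\rangle\le2s\|A(y)-A(z)\|.$$
Since $y,z\in\mathcal X_\delta$ and $\|y-z\|\le3Rs$, this proves (b).

Finally, $(1-t)y+tz$ has depth at least $2st$. For a mild profile, this gives
$$\|A(y)-A(z)\|\le3Rs\int_0^1(2st)^{-a}\,dt\le\frac{3Rs^{1-a}}{1-a},$$
which proves (c). ∎

*Proof of Theorem 1.* The output is correct by Lemma 1. At the start of each pass through the loop we have $\varepsilon<V\le\eta\le R$, and all past queries lie in the current $\mathcal X_\delta$. A *stage* is a period during which $\eta$ is constant. An *epoch* is a period during which both $\eta$ and $\delta$ are constant.

*Step 1: Localization.* We claim that at all times
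$$\{p\in\mathcal X_0:m(p)\ge0\}\subseteq\{r\le4\delta\}.\tag{B.1}$$
This holds initially and is preserved when $m$ decreases. Suppose the margin is about to be halved from $\delta'$. Then $Q$ is empty, and a maximizer $p_0$ of $m$ has $m(p_0)>\eta/2$.

If $m(p)\ge0$, the midpoint of $p$ and $p_0$ has model value greater than $\eta/4$, so its depth is less than $\delta'$. Concavity of $r$ gives $r(p)<2\delta'$, which is (B.1) for the new margin. Since solutions satisfy $m\ge0$, we also get $\delta\ge\delta_*/4$ throughout.

*Step 2: Each stage has at most four epochs.* Let $\delta'$ be the margin at the start of a stage. Lemma 1 gives $\bar x\in\mathcal X_{\delta'}$ with $\operatorname{Gap}(\bar x)\le\eta$. This means that $\ell_y(\bar x)\ge-\eta$ for *every* $y\in\mathcal X$, so $m(\bar x)\ge-\eta$ for all future models too.

Whenever $V>\eta/2$ during the stage, take a current maximizer $p_0$ and put $p=\frac56p_0+\frac16\bar x$. Then
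$$m(p)>\tfrac5{12}\eta-\tfrac16\eta=\tfrac14\eta,\qquad r(p)\ge\delta'/6.$$
So the margin cannot be halved again once it reaches $\delta'/8$.

*Step 3: The radius.* At a failed step, every applicable bound in Lemma B.1 is at least $\eta/4$. This gives $s^{-2}\le24R\phi(\delta)/\eta$ and $s^{-2}\le144R^2/\eta^2$. In the mild case it also gives
$$s^{-2}\le\big(24R/(1-a)\big)^2\eta^{-1-a/(2-a)}.$$
Since $\eta>\varepsilon$, it follows that immediately after every halving of $s$,
$$s^{-2}\le C_1R^2\min\{\phi(\delta),L_\varepsilon\}/\eta.\tag{B.2}$$
Here $C_1\ge16$ is absolute in the strong case and depends only on $a$ in the mild case.

Inequality (B.2) also holds initially, and its right side never decreases. So it holds at all times. In particular $s^{-2}\le C_1R^2/\varepsilon^2$, and the whole run has $\mathcal O(\log(2R/\varepsilon))$ failed steps.

*Step 4: The length of an epoch.* Let $x_1,\dots,x_J$ be the base points of the first $J$ steps of an epoch, and let $Q_1\supseteq\dots\supseteq Q_J$ be their level sets. Since $x_{j+1}=\Pi_{Q_{j+1}}(x_j)$ and $x_J\in Q_{j+1}$,
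$$\|x_{j+1}-x_j\|^2\le\|x_j-x_J\|^2-\|x_{j+1}-x_J\|^2.$$
Summing, and using (B.1) and Lemma 2, we obtain
$$\sum_{j<J}\|x_{j+1}-x_j\|^2\le(\operatorname{diam}Q_1)^2\le16\,w_1(\delta)^2.$$

If step $j<J$ does not fail, then $Q_{j+1}$ misses $\mathbb B(x_j,s)$, so $\|x_{j+1}-x_j\|>s$. By (B.2) and $\delta\ge\delta_*/4$, the number of steps in the epoch that do not fail is at most
$$1+16C_1R^2\,\frac{\varepsilon}{\eta}\,\Lambda_1(\varepsilon,\delta_*/4).$$

There are at most $\log_2(2R/\varepsilon)$ stages, and the sum of $\varepsilon/\eta$ over them is at most $2$. Since $\Lambda_1\ge4/\varepsilon$, the logarithmic terms are absorbed in $CR^2\Lambda_1$. ∎

### B.2 Gradient operators

*Proof of the upper bound in Theorem 3.* We first describe a subroutine. Suppose we have a point within distance $D$ of a minimizer $x^\delta$ of $f$ on $\mathcal X_\delta$. For $\eta\le R$, an $\eta$-minimizer on $\mathcal X_\delta$ can be found with
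$$\mathcal O\Big(1+\min\big\{D\sqrt{\phi(\delta)/\eta},\ R^2D^2/\eta^2\big\}\Big)\tag{B.3}$$
queries. Project the given point onto $\mathcal X_\delta$ to get $x_1$. The first bound is Nesterov's [8]: for a convex function with $L$-Lipschitz gradient on a closed convex set, $T$ feasible queries give error $\mathcal O(LD^2/T^2)$.

For the second bound, take $s=\eta/(4R)$ and iterate
$$z_j=(1-2s)x_j,\qquad g_j=\frac{\nabla f(z_j)}{\|\nabla f(z_j)\|},\qquad x_{j+1}=\Pi_{\mathcal X_\delta}(x_j-sg_j),$$
stopping if a gradient vanishes. If $\langle g_j,x_j-x^\delta\rangle>s$, the squared distance to $x^\delta$ drops by at least $s^2$. So some $j\le1+D^2/s^2$ has $\langle g_j,x_j-x^\delta\rangle\le s$. For this $j$, convexity and Lemma B.1(a) give
$$f(z_j)-f(x^\delta)\le\ell_{z_j}(x^\delta)\le\ell_{z_j}(x_j-sg_j)\le3Rs\le\eta.$$
Returning the best $z_j$ proves (B.3).

Now let $\nu(\delta)=\min_{\mathcal X_\delta}f-\inf f$. Mixing a minimizer on $\mathcal X_\delta$ with near-minimizers on $\mathcal X$ shows that $\nu(t\delta)\le t\nu(\delta)$ for $t\in(0,1]$. Since $f(0)-\inf f\le R$, we get $\nu(\delta)\le R\delta$.

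We maintain a triple $(x,\eta,\delta)$, initially $(0,R,1)$, such that
$$f(x)-\inf f\le2\eta,\qquad\nu(\delta)\le\eta,\qquad\text{and either }\delta=1\text{ or }\nu(2\delta)\ge\eta/4.\tag{B.4}$$
A point of depth $r>16\delta$ has error at least $\nu(r)\ge\frac r{2\delta}\nu(2\delta)>2\eta$. By Lemma 2, the set $\{f\le\inf f+2\eta\}$ therefore has diameter at most $D=32w_1(\delta/2)$. It contains $x$ and the minimizers on both $\mathcal X_\delta$ and $\mathcal X_{\delta/2}$.

Use the subroutine to compute $(\eta/16)$-minimizers $x'$ on $\mathcal X_\delta$ and $x''$ on $\mathcal X_{\delta/2}$. The point $x''$ has error at most $\eta$. There are two cases.

- If $f(x')-f(x'')\le3\eta/16$, then $\nu(\delta)/2\le\nu(\delta)-\nu(\delta/2)\le\eta/4$. So $(x'',\eta/2,\delta)$ satisfies (B.4).
- Otherwise $\nu(\delta)>\eta/8$, and $(x'',\eta/2,\delta/2)$ satisfies (B.4).

Repeat while $\eta>\varepsilon/2$. In each round, (B.4) and the bound $\nu(t)\le Rt$ give $\delta/2\ge\varepsilon/(32R)$. By (B.3), the round costs $\mathcal O\big(1+R^2\sqrt{\varepsilon/\eta}\,\Gamma_1(\varepsilon,\varepsilon/(32R))\big)$ queries. Summing this geometric series and using $\Gamma_1\ge2/\sqrt\varepsilon$ completes the proof. ∎

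## C Proofs of the lower bounds

Our starting point is the smoothed maximum of shifted linear forms [7, 13], with random directions as in [19]. We add a triangular coupling between the forms and a smoothing parameter that grows with depth.

### C.1 The hard operators

Fix $n\ge1$, a point $\xi$, orthonormal vectors $e,u_1,\dots,u_n$, and numbers $\sigma>0$ and $0<G\le F\le1/160$. Define
$$\tau(x)=F\langle e,x-\xi\rangle-5\sigma,\qquad\lambda(x)=\sqrt{\sigma^2+\tau(x)_+^2}-\sigma.$$
The function $\lambda$ is convex with Lipschitz gradient, and $0\le\lambda\le\tau_+$. Define also the affine functions
$$b_0=\tau+\sigma,\qquad b_i(x)=-G\langle u_i,x-\xi\rangle-i\sigma/n\quad(1\le i\le n),\qquad b_{n+1}=-3\sigma.$$

We use one of two matrices indexed by $\{0,\dots,n+1\}$:

- **(T)** $(K\pi)_i=\pi_0+\dots+\pi_i$, with $\kappa=1$.
- **(D)** $K=\operatorname{diag}(1,\kappa,\dots,\kappa)$, with $\kappa=1/(4n)$.

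In case (T), $\langle Kv,v\rangle=\frac12\|v\|^2+\frac12(\sum_iv_i)^2$. So in both cases, writing $v=(v_0,v')$,
$$\langle Kv,v\rangle\ge\tfrac12\big(v_0^2+\kappa\|v'\|^2\big).\tag{C.1}$$

Let $\pi(x)$ be the probability vector that is supported on maximizers of the payoffs
$$P_i=b_i(x)-\sigma(K\pi)_i-\lambda(x)\pi_i.$$
This condition is a strongly monotone affine variational inequality on the simplex, so $\pi(x)$ exists and is unique. With $\psi=\frac12(1-\|\pi\|^2)\in[0,\frac12]$, set
$$A(x)=\sum_i\pi_i(x)\nabla b_i+\psi(x)\nabla\lambda(x).$$
In case (D), Danskin's theorem gives $A=\nabla f$, where
$$f(x)=\max_\pi\Big\{\langle b(x),\pi\rangle-\tfrac\sigma2\langle K\pi,\pi\rangle+\tfrac{\lambda(x)}2(1-\|\pi\|^2)\Big\}.$$

**Lemma C.1.** *The operator $A$ is monotone and Lipschitz, and $\|A\|\le1$. Along every line traversed at unit speed, $\|\dot A\|\le13M$ almost everywhere, where*
$$M=\max\{F^2/\rho,\ G^2/\mu\},\qquad\rho=\sigma+\lambda,\qquad\mu=\kappa\sigma+\lambda.$$

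*Proof.* We have $\|A\|\le3F/2\le1$. Take two points, write $\Delta$ for differences between them, and let $\bar\lambda$ be the average of their values of $\lambda$. Adding their equilibrium conditions gives $\langle\Delta P,\Delta\pi\rangle\ge0$. Since $\langle\Delta(\lambda\pi),\Delta\pi\rangle=\bar\lambda\|\Delta\pi\|^2-\Delta\lambda\,\Delta\psi$, this reads
$$\langle\Delta b,\Delta\pi\rangle+\Delta\lambda\,\Delta\psi\ge\sigma\langle K\Delta\pi,\Delta\pi\rangle+\bar\lambda\|\Delta\pi\|^2.\tag{C.2}$$

Because $\lambda$ is convex and $\psi\ge0$, the product $\langle\Delta A,\Delta x\rangle$ is at least the left side of (C.2). So $A$ is monotone. Since $|\Delta\psi|\le\|\Delta\pi\|$, inequalities (C.1) and (C.2) also show that $\pi$ is Lipschitz, and hence so is $A$.

Now differentiate along a line at unit speed. Put
$$v=\dot\pi,\qquad g=\sum_iv_i\nabla b_i-\langle\pi,v\rangle\nabla\lambda,\qquad E=\rho v_0^2+\mu\|v'\|^2.$$
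Passing to the limit in (C.2) gives $\|g\|\ge\langle g,\dot x\rangle\ge E/2$. Moreover, $\|\nabla\lambda\|^2=F^2(\rho^2-\sigma^2)/\rho^2\le2F^2\lambda/\rho\le2M\lambda$. By orthonormality,
$$\|g\|^2\le2\big(F^2v_0^2+G^2\|v'\|^2\big)+4M\lambda\|v\|^2\le6ME\le12M\|g\|.$$
Finally, $\dot A=g+\psi\,\frac{d}{dt}\nabla\lambda$ and $\|\frac d{dt}\nabla\lambda\|\le F^2/\rho\le M$. ∎

Let $A^{(j)}$ and $f^{(j)}$ be the same constructions using only the indices $0,\dots,j$. They do not involve $u_{j+1},\dots,u_n$.

**Lemma C.2.** *Let $1\le j\le n$. If $G|\langle u_i,x-\xi\rangle|\le\sigma/(4n)$ for all $j\le i\le n$, then $A(x)=A^{(j)}(x)$. In case (D), also $f(x)=f^{(j)}(x)$.*

*Proof.* For every $i>j$, including $i=n+1$, we have $b_i\le b_j-\sigma/(2n)$ and $b_i<0$.

Suppose $\lambda(x)=0$. Both matrices satisfy $(K\pi)_j-(K\pi)_i\le1/(4n)$, so $P_j>P_i$.

Suppose instead $\lambda(x)>0$. Then $\tau>0$, and
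$$P_0=\tau+\sigma-(\sigma+\lambda)\pi_0\ge\tau-\lambda\ge0>b_i\ge P_i.$$

In either case $\pi_i=0$. So $\pi$ solves the truncated problem, whose solution is unique. ∎

**Lemma C.3.** *Let*
$$p=\xi+\frac\sigma G\Big(3\sum_{i<n}u_i+u_n\Big),\qquad x^*=\xi+\frac{4\sigma}G\sum_{i\le n}u_i.$$
*Then $A(p)=-Gu_n$ and $A(x^*)=0$.*

*Proof.* At both points, $\lambda=0$, $\nabla\lambda=0$ and $b_0=-4\sigma$. At $p$, putting all mass on index $n$ gives $P_n\ge-3\sigma\ge P_i$ for all $i\ne n$. At $x^*$, putting all mass on index $n+1$ gives $P_{n+1}\ge-4\sigma\ge P_i$ for all $i\le n$. So these are the equilibria. ∎

### C.2 Hiding the operator near the boundary

Fix $\delta\in(0,1]$, and put $w=w_k(\delta)$ and $\sigma=2\varepsilon$. By Lemma 2, some $k$-dimensional disc of diameter at least $w/2$ has its center at depth at most $\delta/2$. Shrink it towards the origin until its center $\xi$ has depth exactly $\delta/2$. The shrinking factor is at least $1/2$, so the resulting disc has radius at least $w/8$.

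Let $e$ be the unit vector pointing from a nearest boundary point to $\xi$. The hyperplane through that boundary point normal to $e$ supports $\mathcal X$. Hence $r(x)\le\delta/2+\langle e,x-\xi\rangle$. Since $\rho\ge\max\{\sigma,\tau\}\ge(\tau+5\sigma)/6$, we obtain
$$r(x)\ge\delta\quad\Longrightarrow\quad\tau(x)\ge Fr(x)/2-5\sigma\ \text{ and }\ \rho(x)\ge Fr(x)/12.\tag{C.3}$$

The directions of the disc that are orthogonal to $e$ form a subspace of dimension at least $k-1$. Draw $u_1,\dots,u_n$ as a uniformly random orthonormal family in this subspace.

**Proposition C.1.** *Suppose that $k\ge(R/\varepsilon)^{10}$ and*
$$128\,\varepsilon\sqrt n\le Gw.\tag{C.4}$$
*Then $A$ has a solution of depth at least $\delta/4$. Moreover, the output $\hat x$ of any algorithm making fewer than $n$ queries satisfies $\operatorname{Gap}(\hat x)>\varepsilon$ with probability greater than $2/3$. In case (D), the same holds for $f(\hat x)-\inf f$, even if the oracle returns values of $f$.*

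*Proof.* By (C.4), $p$ and $x^*$ lie in the concentric disc of half the radius. By concavity they have depth at least $\delta/4$. Lemma C.3 gives the first claim. Also, (C.4) and $w\le2R$ give $n\le(R/\varepsilon)^2/100$.

Fix the algorithm's random seed, and assume without loss of generality that it makes exactly $n-1$ queries. Consider the run in which query $x_t$ is answered using $A^{(t)}$ and $f^{(t)}$, and call its output $x_n$. Then $x_t$ depends only on $u_1,\dots,u_{t-1}$.

Conditionally on these vectors, each $u_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $k-n$. Since $\|x_t-\xi\|\le2R$, Chebyshev's inequality and a union bound give
$$\mathbb P\Big(G|\langle u_i,x_t-\xi\rangle|>\frac\sigma{4n}\text{ for some }t\le i\le n\Big)\le\frac{R^2n^4}{\varepsilon^2(k-n)}<\frac13.$$

Outside this event, Lemma C.2 shows by induction that this run coincides with the true run. Lemma C.3 then gives
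$$\langle A(p),\hat x-p\rangle=\sigma-G\langle u_n,\hat x-\xi\rangle\ge3\sigma/4>\varepsilon.$$
The left side is at most $\operatorname{Gap}(\hat x)$. In case (D), it is also at most $f(\hat x)-f(p)$. ∎

It remains to choose parameters that satisfy (C.4) and $13M(x)\le\phi(r(x))$ on $\mathcal X$. By Lemma C.1 and convexity of the sets $\mathcal X_{\delta'}$, the operator then has profile $\phi$. Averaging over the random directions shows that at least $n$ queries are needed. There is nothing to prove if the value of $n$ chosen below is zero.

### C.3 Choice of parameters

*Proof of Theorem 2.* Take any $\delta\in(0,1]$ with $\delta\ge4\delta_*$. Use case (T), with
$$L=\min\{\phi(\delta),L_\varepsilon\},\qquad F=G=\sqrt{\varepsilon L}/160,\qquad n=\lfloor c_0w^2L/\varepsilon\rfloor.$$
Then $F\le1/160$ and (C.4) holds.

Everywhere, $13M\le13F^2/\sigma\le L$. This is at most $\phi(r)$ at depths $r\le\delta$.

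At depths $r\ge\delta$, (C.3) gives $13M\le156F/r\le\sqrt{\varepsilon L}/r$. For a strong profile, this is at most $1/r\le\phi(r)$. For a mild profile, the two estimates combine to give
$$13M\le L^{1-a}\big(\sqrt{\varepsilon L}/r\big)^a=L^{1-a/2}\varepsilon^{a/2}r^{-a}\le r^{-a}.$$
Thus $A\in\mathcal A(\phi,\delta_*)$ and $N(\varepsilon,\delta_*)\ge n$. Taking the supremum over $\delta$ proves the theorem. ∎

*Proof of the lower bound in Theorem 3.* Take any $\delta\in[5000\varepsilon,1]$. Use case (D), with
$$n=\Big\lfloor c_0\min\big\{w\sqrt{\phi(\delta)/\varepsilon},\ w^2/\varepsilon^2\big\}\Big\rfloor,\qquad G=\frac{128\varepsilon\sqrt n}{w},\qquad F=\min\Big\{\frac G{\sqrt\kappa},\frac1{160}\Big\}.$$
Then (C.4) holds, and $n\le c_0w^2/\varepsilon^2$ gives $G\le F\le1/160$. Everywhere,
$$13M\le\frac{13G^2}{\kappa\sigma}=\frac{26\cdot128^2\,\varepsilon n^2}{w^2}\le26\cdot128^2c_0^2\,\phi(\delta)\le\phi(\delta),$$
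which handles depths $r\le\delta$.

At depths $r\ge\delta$, there are two cases.

- If $F=G/\sqrt\kappa$, then $\mu\ge\kappa\rho$ and (C.3) give $M=F^2/\rho\le12F/r$.
- If $F=1/160$, then (C.3) and $r\ge5000\varepsilon$ give $\lambda\ge\tau-\sigma\ge Fr/2-12\varepsilon\ge Fr/12$. So $M\le F^2/\lambda\le12F/r$.

In both cases $13M\le1/r\le\phi(r)$. Hence $N_{\min}(\varepsilon)\ge n$, and taking the supremum over $\delta$ completes the proof. ∎
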